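\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CSP}{\ensuremath{\textsc{CSP}}}
\newcommand{\QCSP}{\ensuremath{\textsc{QCSP}}}
\newcommand{\Ret}{\ensuremath{\textsc{Ret}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\NL}{\ensuremath{\mathsf{NL}}}
\newcommand{\coNP}{\ensuremath{\mathsf{co\mbox{-}NP}}}
\newcommand{\Logspace}{\ensuremath{\mathsf{Logspace}}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\Pspace}{\ensuremath{\mathsf{Pspace}}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\begin{document}

\title{\Large\bf Quantified Constraints over One Binary Relation:\\ Reflexive Graphs, Oriented Graphs and Posets}
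\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the complexity of the quantified constraint satisfaction problem $\QCSP(A)$, for fixed finite structures $A$, is already present on digraphs. We prove that every such problem that has a no-instance is equivalent to the \QCSP\ of 1.) a reflexive undirected graph of diameter two, 2.) an oriented graph with a single directed cycle and 3.) a poset. The first two equivalences are under logspace reductions and the third is under polynomial-time reductions. In particular, each of these classes has members whose \QCSP\ is complete for \coNP, $\mathsf{DP}$, $\Theta_2^{\Ptime}$ and $\Pi_2^{\Ptime}$, respectively. Assuming $\NP\neq\coNP$, we determine exactly which combinations of reflexivity, antireflexivity, symmetry, antisymmetry and transitivity retain all the complexities of the \QCSP.
\end{abstract}

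\section{Introduction}

For a fixed finite structure $A$, the \emph{constraint satisfaction problem} $\CSP(A)$ asks whether a sentence built from atoms by $\exists$ and $\wedge$ is true on $A$. Allowing $\forall$ as well gives the \emph{quantified constraint satisfaction problem} $\QCSP(A)$. Every $\CSP(A)$ is in \Ptime\ or is \NP-complete \cite{Bulatov,ZhukCSP}, but no classification of the \QCSP\ is known. Besides \Ptime, \NP\ and \Pspace, it has complete problems for \coNP, $\mathsf{DP}$ and $\Theta_2^{\Ptime}$ \cite{Monsters}, and for $\Pi_2^{\Ptime}$ \cite{ZhukPi}. Much of the work on the \QCSP\ concerns graphs and digraphs, where the known picture is tamer. There are dichotomies between \NL\ and \NP-hard for partially reflexive forests \cite{Forests}, partially reflexive cycles \cite{Cycles} and reflexive tournaments \cite{Tournaments}, and a trichotomy between \Ptime, \NP-complete and \Pspace-complete for semicomplete digraphs \cite{Semicomplete}.

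In \cite{Source}, Martin considered the logic in which $\vee$ is also allowed, and found four complexities among the digraphs of size three. He proposed to reach arbitrary structures by way of digraphs, as Feder and Vardi \cite{FederVardi} had done for the \CSP\ (see \cite{Finer} for a logspace version). For that logic, the general classification was later obtained directly \cite{Tetrachotomy}. For the \QCSP, where there is no classification to appeal to, one needs an actual reduction. Borrowing a word from \cite{LowLevel}, call a class of finite digraphs a \emph{microcosm} if every $\QCSP(A)$ that has a no-instance is polynomial-time equivalent to the \QCSP\ of one of its members. It is remarked in passing in \cite{LowLevel} that the class of all digraphs is a microcosm, but we know of no published proof. The digraphs of Feder and Vardi will not serve, because they are acyclic. On a digraph with a source and a sink, a sentence is false as soon as a universal variable occurs in an atom, and so the \QCSP\ is in \NP. The general difficulty is that universal variables range over all the auxiliary vertices of a construction, and the logic cannot relativise them.

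In this paper, we give three microcosms. Firstly, in Section~\ref{sec:graphs}, we prove that the reflexive undirected graphs of diameter two form one, even under logspace reductions. The \CSP\ of a reflexive graph is trivial, yet to classify the \QCSP\ on these graphs is to classify it on all finite structures. We also obtain a reflexive graph whose retraction and surjective colouring problems are in \Ptime\ while its \QCSP\ is \Pspace-complete; the existence of such a graph was left open in \cite[Section~1]{Tournaments}. Secondly, in Section~\ref{sec:oriented}, we treat oriented graphs with a single directed cycle, again under logspace reductions. Thirdly, in Section~\ref{sec:posets}, we treat posets. In Section~\ref{sec:class} we show, assuming $\NP\neq\coNP$, that a class defined by any combination of reflexivity, antireflexivity, symmetry, antisymmetry and transitivity is a microcosm exactly when it contains all reflexive graphs, all oriented graphs or all posets.

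Two earlier ideas are used. Fixing the role of a vertex by its position relative to distinguished vertices comes from the reductions of the \CSP\ to retraction problems for posets \cite{FederVardi} and reflexive graphs \cite{FederHell}. Letting outermost universal variables stand in for constants comes from \cite{Containment,Tournaments,ZhukPi}. That device gives lower bounds, but an equivalence needs more. In an arbitrary instance, the universal variables may coincide or take auxiliary values, and might thereby switch constraints on and off. Such switching can by itself cause \Pspace-hardness \cite[Lemma~8]{ZhukPi}. Our constructions are arranged so that these plays never create a constraint, and so that all the constraints in one independent part of an instance can be in force together.

\section{Preliminaries}

Structures are finite and non-empty, with finite relational signature, and $|A|$ is the universe of $A$. An instance of $\QCSP(A)$ is a prenex sentence whose quantifier-free part is a (possibly empty) conjunction of atoms without equality. We view its evaluation as a game in which Universal (he) and Existential (she) choose values for their variables in the order of the prefix. An instance over a digraph is itself regarded as a digraph on its variables. A \emph{graph} is a symmetric digraph, an \emph{oriented graph} is a digraph with neither loops nor double edges, and a \emph{poset} is a reflexive, antisymmetric and transitive digraph. All reductions are many-one.

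Call $A$ \emph{non-trivial} if $\QCSP(A)$ has a no-instance, and fix such an $A$. Empty relations, and relations containing all tuples, may be discarded. If no relation then remains, $\QCSP(A)$ is in \Logspace\ and we may replace $A$ by $(\{0,1\};\{0\})$. So we assume
\begin{itemize}
\item[$(\dag)$] that $A$ has relations $R_1,\ldots,R_m$, with $m\geq1$, none of which is empty or contains all tuples.
\end{itemize}
In particular, $A$ has at least two elements. Fix one of them, $a_0$.

Let $r$ be the greatest arity and let $k:=r+m+1$. The numbers $0,\ldots,k$ are \emph{sorts}. The \emph{values} of each sort $s\leq r+1$ are the elements of $A$, and the values of sort $r+1+j$ are the tuples of $R_j$. We define a symmetric notion of \emph{compatibility} between a value $u$ of sort $s$ and a value $v$ of sort $t\geq s$.
\begin{itemize}
\item If $s=t$ or $t\leq r+1$, they are compatible iff $u=v$.
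\item If $t>r+1$ and $s\geq1$ is a position of the tuple $v$, they are compatible iff $u=v_s$.
\item In all other cases they are compatible.
\end{itemize}
A \emph{sorted sentence} is a prenex sentence in which each variable ranges over the values of one sort, the universal variables are exactly those of sort $0$, and the quantifier-free part is a conjunction of \emph{links}. A link asserts that two variables have compatible values. The sentence is \emph{plain} if linked variables always have different sorts.

\begin{lemma}\label{lem:sorted}
The evaluation of sorted sentences is logspace reducible to $\QCSP(A)$, and $\QCSP(A)$ is logspace reducible to the evaluation of plain sorted sentences.
\end{lemma}
\begin{proof}
Replace each variable of sort $r+1+j$ by a tuple of existential variables constrained by $R_j$. The links become conjunctions of equalities. Compute the connected components of these equalities, which is possible in logarithmic space \cite{Reingold}. If a component contains a universal variable other than its outermost member, the sentence is false, and we output a fixed no-instance. Otherwise, substitute the outermost member for the whole component.

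Conversely, give the universal variables of an instance sort $0$ and the existential variables sort $r+1$. Replace each atom $R_j(v_1,\ldots,v_n)$ by new innermost variables $w,w_1,\ldots,w_n$ of sorts $r+1+j,1,\ldots,n$, linking each $w_i$ to $w$ and to $v_i$.
\end{proof}

For each digraph $T$ that we build, we will define \emph{well-formed} instances $\varphi$ of $\QCSP(T)$ and associate with each of them a sorted sentence $\varphi^*$. We will show that $T\models\varphi$ iff $\varphi$ is well-formed and $\varphi^*$ is true, and that every plain sorted sentence is equivalent to some $\varphi^*$. The equivalence of $\QCSP(T)$ and $\QCSP(A)$ then follows from Lemma~\ref{lem:sorted}.

Two devices are common to Sections~\ref{sec:graphs} and~\ref{sec:posets}. The first is \emph{splitting}. Suppose the links of a sorted sentence are divided into groups so that no existential variable occurs in two groups. Then the sentence is true iff it is true with each group taken alone, since Existential can run her strategies side by side.

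The second is an encoding of Universal's moves. For an integer $M$, to be specified, a \emph{pin} is an element of $\Gamma:=|A|\times\{1,\ldots,M\}$, and its \emph{colour} is its first component. Given a set $B$ of fewer than $M$ universal variables, give them distinct numbers below $M$, and give all other universal variables the number $M$. The \emph{$B$-encoding} of a value $a$ for the variable $x$ is the pin $(a,\text{number of }x)$. Whatever values are encoded, for every $x$ the members of $B\cup\{x\}$ receive distinct pins.

\section{Reflexive Graphs of Diameter Two}\label{sec:graphs}

\begin{theorem}[Reflexive graphs]\label{thm:graphs}
For every non-trivial $A$ there is a reflexive graph $H$ of diameter two such that $\QCSP(A)$ and $\QCSP(H)$ are logspace equivalent.
\end{theorem}
\noindent The diameter is optimal, since every instance is true on a reflexive clique. We first define $H$, and then prove the theorem through Propositions~\ref{prop:g1}, \ref{prop:g2} and~\ref{prop:g3}.

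\subsection{The graph}

Let $W:=2k+5$. Two $W$-element sets $S,S'$ are \emph{far} if $|S\setminus S'|\geq2$. A \emph{frame} over a set $\Omega$ is a pair $(S,\F)$, where $S$ is a $W$-element subset of $\Omega$, called the \emph{support}, and $\F$ is a set of at most two $W$-element subsets of $\Omega$, each far from $S$, such that
\[ \sum_{S'\in\F}|S\setminus S'|\leq W-1. \]
The frame is \emph{complete} if $\F=\{S_1,S_2\}$, where $S\setminus S_1$ and $S\setminus S_2$ are disjoint and their sizes add up to $W-1$. In that case $S\cap S_1\cap S_2$ has a single element, the \emph{tip}. The other elements of $S\cup S_1\cup S_2$ form the \emph{base}. The \emph{sort} of the frame is $\min(|S\setminus S_1|,|S\setminus S_2|)-2$, which lies in $\{0,\ldots,k\}$.

\begin{example}
Let $Z$ have $W-1$ elements, let $Z'=\{z':z\in Z\}$ be a disjoint copy, and let $x$ be in neither. Partition $Z$ into $T_s$ and $U_s$, with $|T_s|=s+2$. Then
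\[ S=Z\cup\{x\},\qquad S_1=T'_s\cup U_s\cup\{x\},\qquad S_2=T_s\cup U'_s\cup\{x\} \]
give a complete frame of sort $s$, with tip $x$ and base $Z\cup Z'$.
\end{example}

Two frames $(S,\F)$ and $(S',\F')$ \emph{agree} if
\begin{itemize}
\item[(a)] whenever $S$ and $S'$ are far, $S'\in\F$ and $S\in\F'$; and
\item[(b)] whenever both frames are complete, they have the same base.
\end{itemize}
Take $M:=6W$. The graph $H$ has three kinds of vertex.
\begin{itemize}
\item The pins.
\item A \emph{loose} vertex for each set of fewer than $W$ pins. This set is its support.
\item The \emph{framed} vertices. These are the incomplete frames over $\Gamma$, and the pairs consisting of a complete frame over $\Gamma$ and a value of its sort. For sort $0$, the value must be the colour of the tip.
\end{itemize}
A pin is adjacent to itself and to those non-pins whose support contains it. A loose vertex is adjacent to all non-pins. Two framed vertices are adjacent iff their frames agree and their values, if both have one, are compatible. There are no other edges. Clearly $H$ is reflexive and symmetric. Any two vertices have a loose common neighbour and distinct pins are non-adjacent, so the diameter is two.

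\subsection{The reductions}

Regard an instance $\varphi$ as an undirected graph, ignoring its loops. For an existential variable $y$, let $S_y$ be its set of universal neighbours. Call $y$ \emph{tight} if $|S_y|=W$. In that case put $F_y:=(S_y,\F_y)$, where
\[ \F_y:=\{S_z : z\text{ is a tight neighbour of }y\text{ and }S_z\text{ is far from }S_y\}. \]
Call $y$ \emph{complete} if $F_y$ is a complete frame. The instance is \emph{well-formed} if
\begin{itemize}
\item[(G1)] every neighbour of a universal variable $x$ is existential and is quantified after $x$;
\item[(G2)] $|S_y|\leq W$ for every existential $y$;
\item[(G3)] for every tight $y$, $F_y$ is a frame, and all variables in it are quantified before $y$; and
\item[(G4)] the frames of adjacent complete variables have the same base.
\end{itemize}
For a complete $y$, let $y^*$ be the tip of $F_y$ if $F_y$ has sort $0$. Otherwise let $y^*$ be $y$ itself, with the sort of $F_y$. The sentence $\varphi^*$ retains, in their original order, the universal variables and the complete variables of non-zero sort. It links $y^*$ and $z^*$ whenever $y$ and $z$ are adjacent and complete. Each of these definitions can be checked by running through tuples of boundedly many variables. So well-formedness can be tested, and $\varphi^*$ computed, in logarithmic space.

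\begin{proposition}\label{prop:g1}
If $H\models\varphi$, then $\varphi$ is well-formed and $\varphi^*$ is true.
\end{proposition}
\begin{proof}
Fix a winning strategy for Existential. No vertex is adjacent to all the pins, so the later end of every edge of $\varphi$ is existential. This is (G1).

Consider a play in which Universal uses only pins, and uses distinct pins on a set $X$ of variables. Identify the members of $X$ with their pins. A vertex adjacent to two pins is not a pin, and its support contains every pin adjacent to it. Hence $X$ cannot contain $W+1$ members of any $S_y$, which gives (G2). Moreover, a tight $y$ with $S_y\subseteq X$ receives a framed vertex with support $S_y$. By (a), we obtain the following.
\begin{itemize}
\item[$(*)$] A tight $y$ with $S_y\subseteq X$ receives a frame $(S_y,\F)$ in which $\F$ contains every member of $\F_y$ that is a subset of $X$. In particular, if $y$ is complete and $X$ contains the tip and base of $F_y$, then $y$ receives the frame $F_y$.
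\end{itemize}
Letting $X$ cover $S_y$ and up to three members of $\F_y$, we see that $F_y$ is a frame. Suppose that some $x\in S'\in\F_y$ were quantified after $y$. Universal could play distinct pins on $S_y\cup S'$, choosing for $x$ none of the at most $3W$ pins in the frame already given to $y$. This contradicts $(*)$, so (G3) holds. For (G4), let $X$ cover the frames of both variables, and apply (b).

By (G4), we may split $\varphi^*$ according to bases. Fix a base $B$, and note that $|B|<M$. Existential translates Universal's moves in $\varphi^*$ into pins by the $B$-encoding, and consults her strategy for $\varphi$. By $(*)$, each complete $y$ with base $B$ receives a complete frame of the right sort, together with a value. If the sort is non-zero, she plays this value for $y^*$. If the sort is $0$, this value is the colour of the tip, which is what Universal played for $y^*$. Adjacent vertices have compatible values, so all the links belonging to $B$ hold.
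\end{proof}

\begin{proposition}\label{prop:g2}
If $\varphi$ is well-formed and $\varphi^*$ is true, then $H\models\varphi$.
\end{proposition}
\begin{proof}
Write $\sigma x$ for the vertex that Universal plays for $x$. Existential runs a winning strategy for $\varphi^*$, reading $\sigma x$ as its colour if it is a pin, and as $a_0$ otherwise. Call a $W$-element set of universal variables \emph{intact} if $\sigma$ maps it injectively into $\Gamma$.

If $y$ is not tight, or $S_y$ is not intact, she plays the loose vertex $\sigma S_y\cap\Gamma$. Otherwise she uses
\[ F'_y:=\bigl(\sigma S_y,\ \{\sigma S' : S'\in\F_y\text{ is intact and }\sigma S'\text{ is far from }\sigma S_y\}\bigr). \]
By (G1) and (G3), she has the information to do so. Since
\[ \sigma S_y\setminus\sigma S'\ \subseteq\ \sigma(S_y\setminus S'), \]
$F'_y$ is a frame. Suppose it is complete. Then $\F_y$ has two members, both intact, and the bound $W-1$ forces both inclusions to be equalities. Hence $F_y$ is complete and of the same sort, and $\sigma$ takes its tip to the tip of $F'_y$. The tip lies in all three sets of $F_y$, and $\sigma$ is injective on each of them, so $\sigma$ also takes the base of $F_y$ onto that of $F'_y$. In this case Existential accompanies $F'_y$ with the value of $y^*$. For sort $0$ this is the colour of the tip, as required.

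Consider an edge between a universal $x$ and an existential $y$. If $\sigma x$ is a pin, it lies in the support chosen for $y$. If not, $y$ has received a loose vertex. Either way the edge is preserved. An edge between existential variables $y$ and $z$ is preserved if either has received a loose vertex, so suppose neither has. If $\sigma S_y$ and $\sigma S_z$ are far, then so are $S_y$ and $S_z$, and (a) holds by the definition of $F'_y$ and $F'_z$. If both frames are complete, then (b) holds by (G4), and the values are compatible because $y^*$ and $z^*$ are linked.
\end{proof}

\begin{proposition}\label{prop:g3}
From a sorted sentence $\psi$ one can build, in logarithmic space, a well-formed $\varphi$ such that $\varphi^*$ is equivalent to $\psi$.
\end{proposition}
\begin{proof}
Keep the universal variables of $\psi$, and add new outermost universal variables $Z\cup Z'\cup\{t\}$, with $Z$ and $Z'$ as in the Example. For each variable $v$ of $\psi$, of sort $s$, take the sets $S,S_1,S_2$ of the Example, with tip $v$ if $v$ is universal and tip $t$ otherwise. Introduce existential variables $\hat v,v_1,v_2$, whose sets of universal neighbours are $S,S_1,S_2$, respectively, and join $\hat v$ to $v_1$ and $v_2$. Join $\hat v$ to $\hat w$ whenever $v$ and $w$ are linked. If $v$ is existential, quantify $\hat v$ in its place. Quantify all other new existential variables innermost.

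The sets $S_{\hat v}$ and $S_{\hat w}$ are never far. So $F_{\hat v}$ is the frame of the Example, while $F_{v_1}$ and $F_{v_2}$ are incomplete frames. Thus $\varphi$ is well-formed, and $\varphi^*$ is $\psi$ with some unused universal variables.
\end{proof}

\subsection{Retraction and surjective colouring}

The \emph{retraction problem} $\Ret(A)$ is $\CSP(A)$ with some variables preassigned to elements of $A$. \emph{Surjective $H$-colouring} asks whether an input graph has a vertex-surjective homomorphism to $H$. It is solved by polynomially many calls to $\Ret(H)$, one for each choice of a preimage for every vertex.

\begin{proposition}\label{prop:ret}
$\Ret(H)$ is polynomial-time reducible to $\Ret(A)$.
\end{proposition}
\begin{proof}
For an unassigned $y$, let $S_y$ now be the set of pins preassigned to its neighbours. Reject if some $|S_y|>W$, or if an edge between preassigned variables is violated. Each $y$ with $|S_y|=W$ must receive a framed vertex with support $S_y$. All those with $|S_y|<W$ may then simultaneously be given the loose vertices $S_y$, without spoiling any solution.

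For each remaining $y$, the supports of its framed neighbours are known. Let $\F_y$ consist of those that are far from $S_y$. In a solution, $y$ has a frame $(S_y,\F)$ with $\F\supseteq\F_y$. If the inclusion is proper, we may use the incomplete frame $(S_y,\F_y)$ instead. So we may insist on the pairs $(S_y,\F_y)$, rejecting unless they are frames and all adjacent frames agree. It remains to choose compatible values, where those of sort $0$ and those of preassigned variables are prescribed. As in Lemma~\ref{lem:sorted}, this is an instance of $\Ret(A)$.
\end{proof}

\begin{corollary}
There is a reflexive graph $H$ for which $\Ret(H)$ and surjective $H$-colouring are in \Ptime, while $\QCSP(H)$ is \Pspace-complete.
\end{corollary}
\begin{proof}
Let $A$ have universe $\{+,-,0,1\}$, the unary relations $\{+\}$ and $\{-\}$, and, for $i=0,1$, the ternary relation $y_1,y_2\in\{+,-\}\wedge(x=i\rightarrow y_1=y_2)$. Then $\QCSP(A)$ is \Pspace-complete \cite[Lemma~8]{ZhukPi}. In $\Ret(A)$, unassigned variables may be confined to $\{+,-\}$, after which only equalities and constants remain. So $\Ret(A)$ is in \Ptime. Now apply Theorem~\ref{thm:graphs} and Proposition~\ref{prop:ret}.
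\end{proof}

\section{Oriented Graphs}\label{sec:oriented}

\begin{theorem}[Oriented graphs]\label{thm:oriented}
For every non-trivial $A$ there is an oriented graph $D$, with exactly one directed cycle, such that $\QCSP(A)$ and $\QCSP(D)$ are logspace equivalent.
\end{theorem}
\noindent As we saw in the introduction, the cycle cannot be dispensed with unless $\NP=\Pspace$. The theorem is proved through Propositions~\ref{prop:o1}, \ref{prop:o2} and~\ref{prop:o3}.

\subsection{The oriented graph}

Let $N:=2k+1$. A \emph{mark} is a pair $(\alpha,\beta)$ of non-negative integers with $\alpha+\beta\leq N$. For $1\leq s\leq k$, the mark $(2s-1,N-2s+1)$ has sort $s$. The other marks have no sort. The vertices of $D$ are
\begin{itemize}
\item for each $a\in|A|$, a vertex $p_a$ and a \emph{port} $q_a$, the latter carrying the value $a$ of sort $0$;
\item the \emph{inner} vertices, which are the marks without a sort and the pairs consisting of a mark with a sort and a value of that sort; and
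\item the vertices of a directed $3$-cycle $C$.
\end{itemize}
Besides the edges of $C$, there is an edge from each $p_a$ to $q_a$, and from every port and every inner vertex to every vertex of $C$. An inner vertex with mark $(\alpha,\beta)$ also has an edge
\begin{itemize}
\item to an inner vertex with mark $(\alpha',\beta')$, if $\alpha<\alpha'$ and either $\beta'=0$ or $\beta>\beta'$; and
\item to a port, if $\beta\geq1$;
\end{itemize}
provided in both cases that the values, if both ends have one, are compatible. Every directed walk of length $N+1$ ends in $C$, no edge leaves $C$, and $C$ is the only directed cycle.

\subsection{The reductions}

In this section, walks are directed. In an instance $\varphi$, an \emph{entry} is a variable with a universal in-neighbour. Let $Y$ consist of the universal variables, the variables reachable from them, and the last variables of walks of length $N+1$. Then $Y$ is closed under out-neighbours. For $y\notin Y$, let $\alpha(y)$ be the greatest length of a walk ending at $y$. Let $\beta(y)$ be the greatest length of a walk from $y$ to an entry that meets $Y$ only at its end, or $0$ if there is no such walk. The instance is \emph{well-formed} if
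\begin{itemize}
\item[(O1)] universal variables have no in-neighbours;
\item[(O2)] the subdigraph induced by $Y$ has a homomorphism to $C$, and every universal variable is the outermost member of its weak component in this subdigraph;
\item[(O3)] no existential member of $Y$ has an edge to an entry; and
\item[(O4)] $(\alpha(y),\beta(y))$ is a mark for every $y\notin Y$.
\end{itemize}
For an entry $y$, let $y^*$ be its universal in-neighbour, which is unique by (O2). If $y\notin Y$ has a mark with a sort, let $y^*$ be $y$, with that sort. The sentence $\varphi^*$ retains these variables and the universal ones, in their original order. It links $y^*$ and $z^*$ for each edge $(y,z)$ for which both are defined. Membership of $Y$ and the marks depend only on walks of bounded length, and (O2) reduces to undirected connectivity. So all of this can be computed in logarithmic space.

\begin{proposition}\label{prop:o1}
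If $D\models\varphi$, then $\varphi$ is well-formed and $\varphi^*$ is true.
\end{proposition}
\begin{proof}
Fix a winning strategy. The $p_a$ are sources, which gives (O1). If Universal plays only in $C$, then all of $Y$ is mapped to $C$. The image of one variable then determines the images of all others in its component, which gives (O2).

Now let him play only the vertices $p_a$. Entries receive ports, and the existential members of $Y$ receive ports or vertices of $C$. None of these has an edge to a port, which gives (O3). No walk of length $N+1$ ends in a port, which gives (O4).

Existential translates a move $a$ in $\varphi^*$ as $p_a$, so that each entry $y$ receives the port carrying the value of $y^*$. A variable $y\notin Y$ whose mark has a sort lies at position $\alpha(y)$ on a walk of length $N$ that ends in an entry. The image of this walk ends in a port and $N\geq2$, so its earlier vertices are all inner. Their marks $(\alpha_i,\beta_i)$, for $0\leq i<N$, satisfy $\alpha_i\geq i$ and $\beta_i\geq N-i$, and therefore equal $(i,N-i)$. So $y$ receives its own mark together with a value, which she plays for $y^*$. The links hold by the definition of $D$.
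\end{proof}

\begin{proposition}\label{prop:o2}
If $\varphi$ is well-formed and $\varphi^*$ is true, then $D\models\varphi$.
\end{proposition}
\begin{proof}
Existential runs a winning strategy for $\varphi^*$, reading $p_a$ as $a$ and every other vertex as $a_0$. She gives each $y\notin Y$ its mark, together with the value of $y^*$ if the mark has a sort. She maps each component of $Y$ without a universal variable homomorphically to $C$. In any other component, the universal variable $x$ is played first.
\begin{itemize}
\item If $x$ receives a vertex of $C$, she extends this to a homomorphism from the component to $C$.
\item If $x$ receives a port or an inner vertex, she maps the rest of the component homomorphically to $C$.
\item If $x$ receives $p_a$, she sends the entries of the component to $q_a$ and maps the rest homomorphically to $C$.
\end{itemize}
Edges within $Y$ are preserved, by (O1) and (O3). So are edges from outside $Y$ to variables sent to $C$. For all remaining edges, the conditions on marks follow from the definitions of $\alpha$ and $\beta$, and those on values follow from the links of $\varphi^*$.
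\end{proof}

\begin{proposition}\label{prop:o3}
From a plain sorted sentence $\psi$ one can build, in logarithmic space, a well-formed $\varphi$ such that $\varphi^*$ is equivalent to $\psi$.
\end{proposition}
\begin{proof}
Keep the prefix of $\psi$ and add an outermost universal variable $t$. All other new variables are existential and innermost. Give each universal variable $v$ of $\psi$ a new out-neighbour $\hat v$. Place each existential variable of sort $s$ at position $2s-1$ on a new directed path with positions $0,\ldots,N$, and add an edge from $t$ to the last variable of this path. A link between existential variables becomes an edge from the lower sort to the higher. A link between an existential $w$ and a universal $v$ becomes the edge $(w,\hat v)$.

If each $\hat v$ is given position $N$, positions strictly increase along edges between existential variables. Hence $Y$ consists of stars centred on the universal variables, and a variable at position $i<N$ has mark $(i,N-i)$. So $\varphi$ is well-formed. Even positions have no sort, so the paths contribute no links, and $\varphi^*$ is $\psi$ with some unused variables.
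\end{proof}

\section{Posets}\label{sec:posets}

\begin{theorem}[Posets]\label{thm:posets}
For every non-trivial $A$ there is a poset $P$ such that $\QCSP(A)$ and $\QCSP(P)$ are polynomial-time equivalent.
\end{theorem}
\noindent The theorem is proved through Propositions~\ref{prop:p1}, \ref{prop:p2} and~\ref{prop:p3}. The new difficulty is transitivity: an element without a value, lying between two elements with values, would destroy the constraint between them. We therefore make the elements with values form a convex set.

\subsection{The poset}

Order the non-negative integers as a \emph{fence}: $i\sqsubseteq j$ if $i=j$, or if $i$ is even and $|i-j|=1$. The symbols $\leq$, $\min$ and $\max$ keep their numerical meaning, and everything applies pointwise to functions. We have $i\sqsubseteq j$ iff $j$ is at most the least odd number $\geq i$, and $i$ is at most the least even number $\geq j$. It follows that $\min$ and $\max$ preserve $\sqsubseteq$. So does $i\mapsto\max(i-L,0)$, for even $L$.

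A \emph{profile} over a finite set is a function from that set to the non-negative integers. Its \emph{weight} is the sum of its values. It is \emph{narrow} if it is non-zero at no more than one point. A profile $h$ is \emph{complete} if it is
\begin{itemize}
\item in $\{4s,4s+1\}$ at exactly one point, for each sort $s\geq1$;
\item equal to $4k+4$ at exactly $k+4$ points, and to $4k+7$ at exactly $k+4$ points;
\item equal to $1$ at no more than one point, the \emph{tip}; and
\item zero elsewhere.
\end{itemize}
Its \emph{base} is the set where $h\geq4$, and $I(h)$ is the set of sorts $s\geq0$ for which $h$ attains $4s+1$. Let $w$ be the least weight of a complete profile, so that all complete profiles have weight at most $w+k+1$. Fix an even $L\geq w+k+1$. A profile $h$ is \emph{admissible} if either it is narrow and of weight at most $2L$, or it has weight at most $L$ and is complete whenever $h\geq h_0$ for some complete $h_0$.

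\begin{lemma}\label{lem:profiles}
Let $h,h'$ be complete profiles with $h\leq h'$ or $h\sqsubseteq h'$. Then they have the same base, $I(h)\subseteq I(h')$, and the tip of $h$, if there is one, is the tip of $h'$. Every profile between them, in the order concerned, is complete. Furthermore, admissibility is closed downwards under $\leq$.
\end{lemma}
\begin{proof}
Call the sets $\{0,1\},\{4,5\},\ldots,\{4k,4k+1\},\{4k+4\},\{4k+7\}$ \emph{bands}. At each point, $h$ and $h'$ lie in the same band. For $\sqsubseteq$, this is because distinct bands are more than $1$ apart. For $\leq$, it is because $h$ and $h'$ have equally many points in each band. So, wherever they differ, $h$ is $4s$ and $h'$ is $4s+1$ for some $s$. This gives all but the last claim. For that, suppose $h_0\leq h_1\leq h_2$, with $h_0$ complete and $h_2$ admissible. Then $h_2$ is complete, and hence so is $h_1$. The other conditions are clearly inherited.
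\end{proof}

Take $M:=L+1$. The elements of $P$ are the admissible incomplete profiles over $\Gamma$, and the complete profiles $h$ over $\Gamma$ equipped with pairwise compatible values, one of each sort in $I(h)$. The value of sort $0$ must be the colour of the tip. One element is below another if their profiles are related by $\sqsubseteq$ and, when both are complete, the values of the second extend those of the first. Lemma~\ref{lem:profiles} shows that this relation is transitive, so $P$ is a poset.

\subsection{The reductions}

For a universal variable $x$ of $\varphi$, let $d_x$ be the $\leq$-least homomorphism from $\varphi$ to the fence with $d_x(x)=2L$. It exists because the constant $2L$ is such a homomorphism and they are closed under $\min$. It is found in polynomial time by starting with $2L$ at $x$ and $0$ elsewhere, and raising numbers as the edges demand. Each variable $y$ now has a profile $h_y:x\mapsto d_x(y)$ over the universal variables. The instance is \emph{well-formed} if
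\begin{itemize}
\item[(P1)] $d_x(y)=0$ whenever $y$ is quantified before $x$; and
\item[(P2)] every $h_y$ is admissible.
\end{itemize}
In that case $h_x$ is narrow for each universal $x$. The sentence $\varphi^*$ retains the universal variables. In place of each $y$ with $h_y$ complete, it has an existential variable $y^s$ of sort $s$ for each non-zero $s\in I(h_y)$. If $0\in I(h_y)$, then $y^0$ denotes the tip of $h_y$. The variables $y^s$, for $s\in I(h_y)$, are linked to one another. For each edge $(y,z)$ with $h_y$ and $h_z$ complete, $y^s$ is linked to $z^s$ for all $s\in I(h_y)$. This makes sense because $h_y\sqsubseteq h_z$.

\begin{proposition}\label{prop:p1}
If $P\models\varphi$, then $\varphi$ is well-formed and $\varphi^*$ is true.
\end{proposition}
\begin{proof}
Fix a winning strategy. Say that Universal \emph{plays the pin $g$} if he plays the narrow profile that is $2L$ at $g$. If he does so for $x$, then evaluating all the profiles of the play at $g$ gives a homomorphism to the fence. Hence every $y$ receives a profile that is at least $d_x(y)$ at $g$.

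An admissible profile is non-zero on at most $L$ pins. So, if $y$ precedes $x$, he can choose a pin at which the profile given to $y$ vanishes. This gives (P1). If $h_y$ were inadmissible, so would be its restriction to some set of at most $L+1$ variables. Playing distinct pins on these would force an inadmissible profile on $y$. This gives (P2).

By Lemma~\ref{lem:profiles}, we may split $\varphi^*$ according to bases. Fix a base $B$ and translate Universal's moves by the $B$-encoding. If $h_y$ is complete with base $B$, then $y$ receives an admissible profile $h$ that is $\geq$ a copy of $h_y$. Hence $h$ is complete, $I(h)\supseteq I(h_y)$, and if $0\in I(h_y)$ then the tip of $h$ is the pin played for $y^0$. Existential gives each $y^s$, with $s\neq0$, the accompanying value of sort $s$. The links belonging to $B$ hold by the definition of $P$.
\end{proof}

\begin{proposition}\label{prop:p2}
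If $\varphi$ is well-formed and $\varphi^*$ is true, then $P\models\varphi$.
\end{proposition}
\begin{proof}
Let $u_x$ be the profile that Universal plays for $x$. Existential runs a winning strategy for $\varphi^*$. She reads his move as the colour of $g$ if $u_x$ is non-zero exactly at $g$, and as $a_0$ otherwise. Define profiles over $\Gamma$ by
\[
c_x(y):=\begin{cases}\min(u_x,\ d_x(y)) & \text{if $u_x$ is narrow,}\\ \min(u_x,\ \max(d_x(y)-L,0)) & \text{otherwise,}\end{cases}
\qquad f_y:=\max_x c_x(y),
\]
where an empty maximum is zero. Then $f_y\sqsubseteq f_z$ for every edge $(y,z)$, and $f_x=u_x$ for universal $x$. By (P1), $f_y$ is known when $y$ is to be played. Existential uses the profile $f_y$. We check that it is admissible, and choose its values, in two cases.

\emph{Case 1: $h_y$ is narrow.} Then $f_y$ is zero, or $f_y=c_x(y)\leq u_x$ for the one $x$ with $d_x(y)>0$. So $f_y$ is admissible. If it is complete, then so is $u_x$, and by Lemma~\ref{lem:profiles} she may copy the values of the sorts in $I(f_y)$ from Universal's move at $x$.

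\emph{Case 2: $h_y$ is not narrow.} Then $d_x(y)\leq L$ for all $x$, so only narrow moves contribute to $f_y$. For each pin $g$ with $f_y(g)>0$, choose a variable $x_g$ whose move is non-zero exactly at $g$ and for which $d_{x_g}(y)\geq f_y(g)$. The map $g\mapsto x_g$ is injective and carries $f_y$ to a profile $\leq h_y$. So $f_y$ is admissible. If it is complete, then so is $h_y$, with $I(f_y)\subseteq I(h_y)$, and if $f_y$ has a tip $g$ then $y^0=x_g$. She may therefore use the values of $y^s$, for $s\in I(f_y)$.

It remains to compare values across an edge between $y$ and $z$ with $f_y$ and $f_z$ complete. Universal variables count as falling under Case 1. Suppose that one end, say $y$, falls under Case 1 with the variable $x$. Then $u_x$ is not narrow, so $d_x(y)\geq L+4$ and $d_x(z)>L$. Hence $z$ falls under Case 1 with the same $x$, and both sets of values are copied from the same move. If both ends fall under Case 2, their values of each common sort are equal by the links of $\varphi^*$.
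\end{proof}

\begin{proposition}\label{prop:p3}
From a plain sorted sentence $\psi$ one can build, in logarithmic space, a well-formed $\varphi$ such that $\varphi^*$ is equivalent to $\psi$.
\end{proposition}
\begin{proof}
Keep the universal variables of $\psi$ and add a set $Z$ of $3k+8$ outermost universal variables. Fix a complete profile $b$ with base $Z$ and $I(b)=\emptyset$. For a variable $v$ of $\psi$ of sort $s$, let $e_v$ be the indicator function of the point where $b=4s$ if $s\geq1$, and of $v$ itself if $s=0$.

Introduce the following existential \emph{main} variables. Each variable $v$ gives $\hat v$, with intended profile $b+e_v$. Each link $\ell$, between $v$ and $v'$, gives $\hat\ell$, with intended profile $b+e_v+e_{v'}$, and edges $(\hat v,\hat\ell)$ and $(\hat v',\hat\ell)$. As $\psi$ is plain, these profiles are complete. Whenever the intended profile of a main variable $y$ is $n>0$ at $x$, join $y$ to $x$ by a new copy of the fence on $n,n+1,\ldots,2L$, with $y$ as $n$ and $x$ as $2L$. If $v$ is existential, quantify $\hat v$ in its place. All other new variables outside $Z$ are existential and innermost.

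The paths towards $x$ force $d_x$ to be at least as intended on the main variables. Conversely, the intended numbers extend to a homomorphism to the fence. On paths towards $x$, use their numbering. On any other path, move away from the main variable and descend by one at each step until $0$ is reached, pausing at the first step if its orientation requires this. Each path has length at least $L$, so $0$ is reached before its end. Thus the main variables have their intended profiles, and $d_x$ vanishes on the other universal variables. In particular, (P1) holds.

These homomorphisms also bound the profiles along a path from a main variable towards $x$. At the first step, the bound for $x$ rises by one, while the positive bounds of one parity, other than that for $x$, all fall by one. There are at least $k+3$ of the latter, so the total falls to at most $(w+k+1)+1-(k+3)<w$. At later steps, the total does not increase until only the bound for $x$ is non-zero. Hence each profile on the path, after the main variable, is narrow or has weight less than $w$. It is therefore admissible and incomplete, and (P2) holds.

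In $\varphi^*$, each $\hat\ell$ supplies linked copies of the two variables of $\ell$, which are required to equal the originals. So $\varphi^*$ is equivalent to $\psi$.
\end{proof}

\section{Classes of Digraphs}\label{sec:class}

There are finite structures whose \QCSP\ is complete for \coNP, $\mathsf{DP}$ and $\Theta_2^{\Ptime}$ \cite{Monsters}, and for $\Pi_2^{\Ptime}$ \cite[Theorem~5]{ZhukPi}. Theorems~\ref{thm:graphs}, \ref{thm:oriented} and~\ref{thm:posets} therefore give the following.

\begin{corollary}
Each of \coNP, $\mathsf{DP}$, $\Theta_2^{\Ptime}$ and $\Pi_2^{\Ptime}$ has a complete problem $\QCSP(T)$ in which $T$ is a reflexive graph, one in which $T$ is an oriented graph, and one in which $T$ is a poset.
\end{corollary}

\noindent In particular, unless $\NP=\coNP$, the dichotomies between \NL\ and \NP-hard of \cite{Forests,Cycles} do not extend to all reflexive graphs.

\begin{theorem}[Classification]
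Assume $\NP\neq\coNP$. Let $\mathcal K$ be the class of finite digraphs defined by some subset of the properties reflexive, antireflexive, symmetric, antisymmetric and transitive. Then $\mathcal K$ is a microcosm iff it contains all reflexive graphs, all oriented graphs or all posets.
\end{theorem}
\begin{proof}
Sufficiency is given by our three theorems. Suppose that $\mathcal K$ is non-empty and contains none of the three classes. Then its defining properties include one of the combinations below. In each case, no member of $\mathcal K$ has a \coNP-complete \QCSP.

\emph{Antireflexive and symmetric.} The \QCSP\ of a bipartite graph is in \Ptime\ \cite{Trichotomy}. That of any other loopless graph is \NP-hard, because its \CSP\ is \cite{HellNesetril}.

\emph{Antireflexive and transitive.} These digraphs are acyclic, so their \QCSP\ is in \NP.

\emph{Symmetric, and either transitive or antisymmetric.} If there is an isolated loopless vertex, it is both a source and a sink, and the \QCSP\ is in \NP. Otherwise the edge relation is an equivalence relation. With one class, every instance is true. With more, the relation behaves as equality between the classes, and instances are decided in \Logspace\ as in Lemma~\ref{lem:sorted}.
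\end{proof}

\section{Further Work}

Our reductions show that the \QCSP\ may be studied with one binary relation and no constants. They do not show that constants may be added for free, as they may for the \CSP\ after passing to the core. We do not know whether every \QCSP\ is equivalent to one in which all elements are named (see \cite[Section~1.1]{ZhukPi}). It would also be interesting to find where, between forests and graphs of diameter two, classes of reflexive graphs become microcosms. Triangle-free graphs and planar graphs are natural first cases.

\end{document}
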